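\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\hD}{\hat{\mathbb{D}}(\tau,\kappa,n)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cs}{\bm{s}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
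\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Marchenko--Pastur Inversion without Local Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the dimension $d$ is proportional to the sample size $n$, Deitmar's estimator of the population Stieltjes transform has error $\mathcal{O}(n^{\varepsilon-1})$, uniformly on a random spectral domain. The original proof rests on the anisotropic local law. A short proof is given here, which uses Burkholder's inequality and the mean value property of holomorphic functions instead. It yields a tail bound on the scale $\frac1n$, and hence the rate $\frac1n$ in probability as soon as the fourth moments are bounded.
\end{abstract}

\section{Introduction}
Let $\Sigma_n$ be a $(d\times d)$ covariance matrix with eigenvalues $\lambda_1,\dots,\lambda_d\geq0$. Many of its features are described by population linear spectral statistics (PLSS)
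\[
L_n(g):=\frac1d\sum_{j=1}^d g(\lambda_j)\ .
\]
If the number $n$ of samples is only of the order $d$, inserting the sample eigenvalues into this formula is in general inconsistent. Deitmar \cite{Deitmar} estimates the Stieltjes transform of the population spectrum by inverting the Marchenko--Pastur equation, and recovers $L_n(g)$ by contour integration. His main result, Theorem~2.5 of \cite{Deitmar}, bounds the error of the estimated transform by $n^{\varepsilon-1}$ with probability $1-\mathcal{O}(n^{-D})$ for all $D>0$.

The difficulty of that theorem lies in its domain, which depends on the data and comes arbitrarily close to the real axis, also inside the gaps of the spectrum. In \cite{Deitmar} this is handled by the anisotropic local law of \cite{KnowlesYin}, a bound on the largest eigenvalue from \cite{BEKYY}, a contour argument and Rouch\'e's theorem.

This paper proves the theorem, in a stronger form, without these four tools. The main observation is that an estimate of order $\frac1n$ for the sample Stieltjes transform at $w$ may lose \emph{any fixed power} of $|\Im w|$. Such an estimate has a short leave-one-out proof. A weighted mean value inequality then removes the loss, at all points away from the spectra at once. A direct calculation passes from the sample Stieltjes transform to the estimator.

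\subsection{Model and notation}\label{Sub_Model}
Let $\bm X_n$ be a random $(d\times n)$ matrix, where $d=d_n$, and let $B_n\in\CC^{d\times d}$ be deterministic. Set
\[
c_n:=\frac dn\ ,\qquad \Sigma_n:=B_nB_n^*\ ,\qquad \bm S_n:=\frac1nB_n\bm X_n\bm X_n^*B_n^*\ .
\]
The spectral distributions of $\Sigma_n$, of $\bm S_n$ and of the $(n\times n)$ matrix $\frac1n\bm X_n^*B_n^*B_n\bm X_n$ are the probability measures
\[
H_n:=\frac1d\sum_{j=1}^d\delta_{\lambda_j}\ ,\qquad
\hat\nu_n:=\frac1d\sum_{j=1}^d\delta_{\lambda_j(\bm S_n)}\ ,\qquad
\hat{\ul\nu}_n:=(1-c_n)\delta_0+c_n\hat\nu_n\ .
\]
The Stieltjes transform $\cs_\nu(w):=\int\frac{1}{\lambda-w}\,d\nu(\lambda)$ of a probability measure $\nu$ on $\R$ is holomorphic on $\CC\setminus\supp(\nu)$. The abbreviation $\hat m:=\cs_{\hat{\ul\nu}_n}$ is used throughout. Further, $\CC^+$ is the open upper half plane, $\cB_r(w)\subset\CC$ is the open disc of radius $r$ around $w$, and $d^2\zeta$ is the area measure. The spectral norm is written $\|\cdot\|$, while $\|F\|_p:=(\E|F|^p)^{1/p}$ for random variables $F$.

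\subsection{The Marchenko--Pastur equation and its inversion}
For $u\in\CC^+$ define
\begin{equation}\label{Eq_Psi}
\Psi(u):=-\frac1u+\frac1n\sum_{j=1}^d\frac{\lambda_j}{1+\lambda_ju}\ .
\end{equation}
The following classical statement defines the deterministic equivalent $\nu_n$ of $\hat\nu_n$, which appears in the theorem. It is the only result from random matrix theory that is used without proof.

\begin{lemma}[Marchenko--Pastur equation, \cite{Silverstein,SilversteinBai}]\label{Lemma_MP}\ \\
There is a unique probability measure $\nu_n$ on $[0,\infty)$ such that $\ul\nu_n:=(1-c_n)\delta_0+c_n\nu_n$ is a probability measure and, for every $w\in\CC^+$, the value $m(w):=\cs_{\ul\nu_n}(w)$ is the only solution $u\in\CC^+$ of $\Psi(u)=w$.
\end{lemma}

The substitution $u=c_ns-\frac{1-c_n}{w}$ turns $\Psi(u)=w$ into the form of the equation used in \cite{Deitmar}.

\begin{definition}[Population Stieltjes transform estimator, \cite{Deitmar}]\label{Def_Estimator}\ \\
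Let $z\in\CC^+$. Suppose that $s\in\CC^+$ and $w:=(1-c_nzs-c_n)z$ satisfy
\begin{equation}\label{Eq_Estimator}
\Im w>0\ ,\qquad zs+1=\int\frac{\lambda}{\lambda-w}\,d\hat\nu_n(\lambda)\ ,\qquad \Big|\frac{c_nz\Im(zs)}{\Im w}\Big|<1\ .
\end{equation}
Then the estimator is said to exist at $z$, and one writes $\hat s_n(z):=s$ and $\hat\Phi_n(z):=w$.
\end{definition}

There is at most one such $s$ (see Appendix~\ref{App_Measurability}).

\subsection{Overview of the literature}
\subsubsection{Eigen-inference}
Earlier methods for estimating the population spectrum are based on optimization \cite{ElKaroui,LedoitWolf} or on moments \cite{BaiChenYao,KongValiant}. The estimator and the domain studied here are those of \cite{Deitmar}, which contains the only previous proof of the theorem known to the author. The identity (\ref{Eq_Inverse}) and the inequality (\ref{Eq_SumSquares}) below also appear there, in different notation.

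\subsubsection{Local laws}
Local laws for sample covariance matrices were proved in \cite{BEKYY,KnowlesYin} and have recently been extended to columns with dependent entries \cite{FMPW,MaMisiakiewicz}. They control the resolvent down to nearly the scale of the eigenvalue spacing, with the optimal dependence on $\Im w$. That precision is not needed here.

\subsubsection{Global laws with rate \texorpdfstring{$\frac1n$}{1/n}}
The martingale and leave-one-out method behind Lemma~\ref{Lemma_Global} is that of Bai and Silverstein \cite{BS98,BS04}. Error bounds that are polynomial in $|\Im w|^{-1}$ are central to the work of Haagerup and Thorbj{\o}rnsen \cite{HT}, and step (iv) of the proof of Lemma~\ref{Lemma_Global} is their device of shifting the spectral parameter. For sample covariance matrices, bounds of this kind are used by Najim and Yao \cite{NajimYao}. Cheng \cite{Cheng} proves $L^p$ bounds of this kind for sub-Gaussian or convexly concentrated data. Stark and D\"ornemann \cite{StarkDoernemann} obtain the rate $\frac1n$ in probability under fourth moments, uniformly on compact subsets of $\CC\setminus[0,\infty)$; such sets do not reach into the gaps of the spectrum. Lemma~\ref{Lemma_Global} is thus of a known type. It is proved in full, in the form required here.

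\subsubsection{Majorants of holomorphic functions}
Theorems of Carleman, Levinson and Sj\"oberg show that a bound on a holomorphic function which degenerates along a line often implies a locally uniform bound; see \cite{Rashkovskii}. Lemma~\ref{Lemma_MeanValue} is an elementary integrated version for power weights. Its proof uses a classical quadratic multiplier, familiar from Newman's proof of the prime number theorem \cite{Newman}. The contribution of the present paper is to use this lemma in place of a local law, and to avoid the inversion step of \cite{Deitmar}.

\subsection{Organization of the paper}
Section~\ref{Sec_Main} states the results. Section~\ref{Sec_Lemmas} proves three lemmas, from which Section~\ref{Sec_Consistency} deduces Theorem~\ref{Thm_Main}. The appendix treats uniqueness and measurability, proves Corollary~\ref{Cor_PLSS} and lists the symbols.

\section{Main results}\label{Sec_Main}

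\begin{assumption}[Main assumptions]\label{Assumption}\ \\
Let $p\geq2$ be an integer. There are constants $c_-,c_+,\sigma^2,C_{2p}>0$ such that for all $n\in\N$:
\begin{enumerate}[label=(A\arabic*)]
\item $c_-\leq c_n\leq c_+$,
\item the entries of $\bm X_n$ are independent (real or complex), with $\E[(\bm X_n)_{j,k}]=0$ and $\E[|(\bm X_n)_{j,k}|^2]=1$,
\item $\|\Sigma_n\|\leq\sigma^2$,
\item $\E[|(\bm X_n)_{j,k}|^{2p}]\leq C_{2p}$ for all $j\leq d$ and $k\leq n$.
\end{enumerate}
\end{assumption}

\begin{remark}[Discussion of assumptions]\ \\
Assumption~2.1 of \cite{Deitmar} implies the above for every $p$. The convergence of $c_n$ and of $H_n$ required there plays no role in this paper. Constants denoted by $C$ may change from line to line. They may depend on $p,c_-,c_+,\sigma^2,C_{2p}$ and on the parameters indicated, but not on $n$.
\end{remark}

\subsection{Inference of population Stieltjes transforms}
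Part (b) of the following theorem contains Theorem~2.5 of \cite{Deitmar}, and part (a) sharpens it.

\begin{theorem}[Consistency of $\hat s_n$ with rate $\frac1n$]\label{Thm_Main}\ \\
For $\tau,\kappa>0$, let $\hD$ consist of the points $z\in\CC^+$ at which $\hat s_n(z)$ exists and
\begin{equation}\label{Eq_Domain}
\tau<|z|<\kappa\ ,\qquad \tau<|\hat\Phi_n(z)|<\kappa\ ,\qquad
\tau<\dist\big(\hat\Phi_n(z),\,\supp(\hat\nu_n)\cup\supp(\nu_n)\big)\ .
\end{equation}
\begin{itemize}
\item[a)] Under Assumption~\ref{Assumption} there is a constant $C=C(\tau,\kappa)$ such that
\begin{equation}\label{Eq_Main}
\bP\Big(\forall z\in\hD:\ |\hat s_n(z)-\cs_{H_n}(z)|\leq\frac tn\Big)\geq1-\frac{C}{t^p}
\end{equation}
for all $n\in\N$ and $0<t\leq\sqrt n$.
\item[b)] Let Assumption~\ref{Assumption} hold for every $p$, and let $\varepsilon\in(0,1)$ and $D>0$. Then there is a constant $C=C(\tau,\kappa,\varepsilon,D)$ such that for all $n\in\N$
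\[
\bP\Big(\forall z\in\hD:\ |\hat s_n(z)-\cs_{H_n}(z)|\leq n^{\varepsilon-1}\Big)\geq1-\frac{C}{n^D}\ .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Fourth moments]\ \\
By (a) with $p=2$, bounded fourth moments suffice for the uniform error to be of order $\frac1n$ in probability as $n\to\infty$. This matches the normalization of the central limit theorems in \cite{Deitmar}.
\end{remark}

\subsection{Inference of population linear spectral statistics}

\begin{definition}[Admissible curves and the PLSS estimator, after \cite{Deitmar}]\label{Def_PLSS}\ \\
A piecewise $C^1$-curve $\gamma:[0,1]\to\CC$ of length $\ell(\gamma)$ is \emph{admissible} if $\gamma((0,1))\subset\hD$ and its end points are real with $a_\gamma:=\gamma(1)<b_\gamma:=\gamma(0)$. Let $\Gamma$ be the closed curve that runs through $\gamma$ and returns along its complex conjugate. With $\hat s_n(\ol z):=\ol{\hat s_n(z)}$, define
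\[
\hat L_{n,\gamma}(g):=\frac{-1}{2\pi\bm i}\oint_\Gamma g(z)\hat s_n(z)\,dz
\]
for every $g$ that is holomorphic on a neighborhood of the convex hull of $\Gamma$.
\end{definition}

\begin{corollary}[Consistency of the PLSS estimator with rate $\frac1n$]\label{Cor_PLSS}\ \\
On the event in (\ref{Eq_Main}), all $\gamma$ and $g$ as in Definition~\ref{Def_PLSS} satisfy
\[
\Big|\hat L_{n,\gamma}(g)-\int_{[a_\gamma,b_\gamma]}g\,dH_n\Big|\leq\frac tn\,\frac{\ell(\gamma)}{\pi}\,\max_\Gamma|g|\ .
\]
\end{corollary}

\section{A global law and a mean value inequality}\label{Sec_Lemmas}
Three lemmas are needed. The first collects two standard moment bounds: an $L^p$ form of the Efron--Stein inequality, and a weak form of Lemma~2.7 of \cite{BS98}. It serves to prove the second, which is the estimate of order $\frac1n$ with a polynomial loss in $|\Im w|$. The third is deterministic and removes that loss.

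\begin{lemma}[Standard moment bounds]\label{Lemma_Moments}\ 
\begin{itemize}
\item[a)] Let $p\geq2$, and let $F,F_1,\dots,F_N\in L^p$ be functions of independent random elements $\xi_1,\dots,\xi_N$ such that $F_k$ does not depend on $\xi_k$. With a constant $K_p$ depending only on $p$,
\[
\|F-\E F\|_p\leq K_p\Big(\sum_{k=1}^N\|F-F_k\|_p^2\Big)^{1/2}\ .
\]
\item[b)] Under Assumption~\ref{Assumption}, every column $y$ of $\frac{1}{\sqrt n}B_n\bm X_n$ and every deterministic $M\in\CC^{d\times d}$ satisfy
\[
\E[y^*My]=\frac1n\tr(\Sigma_nM)\qquad\text{and}\qquad\big\|y^*My-\E[y^*My]\big\|_p\leq\frac{C\|M\|}{\sqrt n}\ .
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Global law]\label{Lemma_Global}\ \\
Under Assumption~\ref{Assumption}, for every $\rho>0$ there is a constant $C=C(\rho)$ such that
\[
\|\hat m(w)-m(w)\|_p\leq\frac{C}{n\,|\Im w|^{10}}\qquad\text{for all }n\in\N\text{ and }w\in\cB_\rho(0)\setminus\R\ .
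\]
\end{lemma}

\begin{lemma}[Weighted mean value inequality]\label{Lemma_MeanValue}\ \\
Let $K\in\N$, $\tau>0$ and $w\in\CC$. Every holomorphic $f:\cB_\tau(w)\to\CC$ satisfies
\[
|f(w)|\leq\frac{2^K(K+2)}{2\pi\tau^{K+2}}\int_{\cB_\tau(w)}|f(\zeta)|\,|\Im\zeta|^K\,d^2\zeta\ .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{Lemma_Moments}}
\begin{itemize}
\item[a)] Burkholder's inequality (\cite{Burkholder}; Lemma~2.12 of \cite{BSBook}) states that complex martingale differences $\Delta_k$ satisfy $\|\sum_k\Delta_k\|_p\leq K_p'\|(\sum_k|\Delta_k|^2)^{1/2}\|_p$. By the triangle inequality in $L^{p/2}$, the right-hand side is at most $K_p'(\sum_k\|\Delta_k\|_p^2)^{1/2}$. Apply this to
\[
\Delta_k:=\E[F\mid\xi_1,\dots,\xi_k]-\E[F\mid\xi_1,\dots,\xi_{k-1}]\ .
\]
Replacing $F$ by $F-F_k$ does not change $\Delta_k$, so $\|\Delta_k\|_p\leq2\|F-F_k\|_p$.

\item[b)] Let $x$ be a column of $\bm X_n$, so that $\E[x^*Mx]=\tr M$. For deterministic $\alpha_j$, part (a) gives $\|\sum_j\alpha_jx_j\|_p\leq C(\sum_j|\alpha_j|^2)^{1/2}$. Setting the entry $x_i$ to zero changes $x^*Mx$ by
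\[
M_{ii}|x_i|^2+\ol{x_i}\sum_{j\neq i}M_{ij}x_j+x_i\sum_{j\neq i}M_{ji}\ol{x_j}\ .
\]
Both sums are independent of $x_i$, and the rows and columns of $M$ have Euclidean norm at most $\|M\|$. The change thus has $L^p$-norm at most $C\|M\|$, and (a) yields $\|x^*Mx-\tr M\|_p\leq C\sqrt d\,\|M\|$. Now replace $M$ by $\frac1nB_n^*MB_n$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_Global}}
By complex conjugation one may assume $\eta:=\Im w>0$. Since $\eta\leq|w|<\rho$, lower powers of $\eta^{-1}$ can always be absorbed into higher ones. Write $\mu:=\E[\hat m(w)]\in\CC^+$.
\begin{itemize}
\item[i)] \textit{Leaving out one column}:\\
Let $y_1,\dots,y_n$ be the columns of $\frac1{\sqrt n}B_n\bm X_n$, and let $\E_k$ denote the expectation over $y_k$ alone. For a deterministic $(d\times d)$ matrix $A$ with $\|A\|\leq1$ define
\begin{gather*}
R:=(\bm S_n-w\Id)^{-1}\ ,\qquad R_k:=(\bm S_n-y_ky_k^*-w\Id)^{-1}\ ,\\
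q_k:=1+y_k^*R_ky_k\ ,\qquad b_k:=y_k^*AR_ky_k\ ,\qquad r_k:=y_k^*R_kAR_ky_k\ .
\end{gather*}
For $\lambda\geq0$ one has $\Im\frac{w}{\lambda-w}\geq0$. Hence $\Im(wq_k)\geq\eta$ and $\Im(w(1+\lambda_j\mu))\geq\eta$, which gives
\begin{equation}\label{Eq_Denominators}
\frac1{|q_k|}\leq\frac\rho\eta\ ,\qquad\frac1{|\E_kq_k|}\leq\frac\rho\eta\ ,\qquad\|(\Id+\mu\Sigma_n)^{-1}\|\leq\frac\rho\eta\ .
\end{equation}
The matrix $R_k$ is independent of $y_k$ and has norm at most $\eta^{-1}$. Lemma~\ref{Lemma_Moments}(b), applied conditionally on $R_k$, shows $|\E_kr_k|\leq C\eta^{-2}$ and
\begin{equation}\label{Eq_Forms}
\|q_k-\E_kq_k\|_p+\|b_k-\E_kb_k\|_p\leq\frac{C}{\sqrt n\,\eta}\ ,\qquad\|r_k-\E_kr_k\|_p\leq\frac{C}{\sqrt n\,\eta^2}\ .
\end{equation}
The Sherman--Morrison formula $R=R_k-R_ky_ky_k^*R_k/q_k$ implies $Ry_k=R_ky_k/q_k$. Together with $\Id+wR=R\bm S_n=\sum_kRy_ky_k^*$, it yields
\begin{equation}\label{Eq_SM}
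\tr(AR)=\tr(AR_k)-\frac{r_k}{q_k}\qquad\text{and}\qquad\tr A+w\tr(AR)=\sum_{k=1}^n\frac{b_k}{q_k}\ .
\end{equation}
The definition of $\hat m$ and the second identity for $A=\Id$ give
\begin{equation}\label{Eq_Companion}
d+w\tr R=n+nw\hat m(w)\qquad\text{and}\qquad\sum_{k=1}^n\frac1{q_k}=-nw\hat m(w)\ .
\end{equation}

\item[ii)] \textit{Fluctuations}:\\
Let $F:=\tr(AR)$ and $F_k:=\tr(AR_k)-\E_kr_k/\E_kq_k$. The latter does not depend on $y_k$, and
\[
F_k-F=\frac{r_k-\E_kr_k}{q_k}-\frac{(\E_kr_k)(q_k-\E_kq_k)}{q_k\,\E_kq_k}
\]
has $L^p$-norm at most $Cn^{-1/2}\eta^{-5}$ by (\ref{Eq_Denominators}) and (\ref{Eq_Forms}). Lemma~\ref{Lemma_Moments}(a) proves the first of the bounds
\begin{equation}\label{Eq_Fluctuation}
\|\tr(AR)-\E\tr(AR)\|_p\leq C\eta^{-5}\ ,\qquad\|\tr(AR_k)-\E\tr(AR)\|_p\leq C\eta^{-5}\ ,
\end{equation}
and the second follows since $\|r_k/q_k\|_p\leq C\eta^{-3}$. The choice $A=\Id$ shows $\|\hat m(w)-\mu\|_p\leq Cn^{-1}\eta^{-5}$. It remains to compare $\mu$ with $m(w)$.

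\item[iii)] \textit{An approximate equation for $\mu$}:\\
Set $\beta:=\frac1n\E\tr(\Sigma_nAR)$. As $\E_kb_k=\frac1n\tr(\Sigma_nAR_k)$, the second bound in (\ref{Eq_Fluctuation}) for the matrix $\sigma^{-2}\Sigma_nA$ gives $\|\E_kb_k-\beta\|_p\leq Cn^{-1}\eta^{-5}$. Since $(b_k-\E_kb_k)/\E_kq_k$ has mean zero,
\[
\E\Big[\frac{b_k-\beta}{q_k}\Big]=\E\Big[\frac{\E_kb_k-\beta}{q_k}\Big]-\E\Big[\frac{(b_k-\E_kb_k)(q_k-\E_kq_k)}{q_k\,\E_kq_k}\Big]\ .
\]
By (\ref{Eq_Denominators}), (\ref{Eq_Forms}) and Cauchy--Schwarz, this has modulus at most $Cn^{-1}\eta^{-6}$. Summing over $k$ with (\ref{Eq_SM}) and (\ref{Eq_Companion}) leads to
\[
\big|\tr A+w\,\E\tr\big((\Id+\mu\Sigma_n)AR\big)\big|\leq C\eta^{-6}\ .
\]
By (\ref{Eq_Denominators}) one may choose $A=\frac\eta\rho(\Id+\mu\Sigma_n)^{-1}$. With (\ref{Eq_Psi}) and (\ref{Eq_Companion}), the result reads
\[
|n\mu\,(w-\Psi(\mu))|=\big|\tr\big((\Id+\mu\Sigma_n)^{-1}\big)+w\,\E\tr R\big|\leq C\eta^{-7}\ .
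\]
The probability measure $\E\hat{\ul\nu}_n$ has mean $\frac1n\tr\Sigma_n\leq c_+\sigma^2$, so Jensen's inequality gives
\[
|\mu|\geq\Im\mu\geq\E\int\frac{\eta}{(\lambda+\rho)^2}\,d\hat{\ul\nu}_n(\lambda)\geq\frac{\eta}{(c_+\sigma^2+\rho)^2}\ .
\]
Therefore $w':=\Psi(\mu)$ satisfies $|w'-w|\leq Cn^{-1}\eta^{-8}$.

\item[iv)] \textit{Shifting the spectral parameter}:\\
If $|w'-w|\leq\frac\eta2$, then $\Im w'\geq\frac\eta2$, and the uniqueness in Lemma~\ref{Lemma_MP} forces $\mu=m(w')$. Thus
\[
|\mu-m(w)|\leq\int\frac{|w'-w|}{|\lambda-w'|\,|\lambda-w|}\,d\ul\nu_n(\lambda)\leq\frac{2|w'-w|}{\eta^2}\ .
\]
Otherwise $|\mu-m(w)|\leq2\eta^{-1}\leq4|w'-w|\eta^{-2}$. In both cases $|\mu-m(w)|\leq Cn^{-1}\eta^{-10}$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_MeanValue}}
For $0<r<\tau$ consider the polynomial
\[
Q(\zeta):=\frac{(\zeta-w)(\zeta-\ol w)-r^2}{2r}\ ,\qquad\text{which satisfies}\quad Q(w)=-\frac r2\ .
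\]
On the circle $|\zeta-w|=r$ one has $r^2=(\zeta-w)(\ol\zeta-\ol w)$, so $Q(\zeta)=\frac{(\zeta-w)(\zeta-\ol\zeta)}{2r}$ and $|Q(\zeta)|=|\Im\zeta|$. The mean value property of the holomorphic function $fQ^K$ thus gives
\[
2\pi r\Big(\frac r2\Big)^K|f(w)|\leq\int_{|\zeta-w|=r}|f(\zeta)|\,|\Im\zeta|^K\,|d\zeta|\ .
\]
Integration over $r\in(0,\tau)$ proves the lemma. \qed

\section{Consistency of the population Stieltjes transform estimator}\label{Sec_Consistency}
The key step is (i), where one random variable $Z$ is shown to dominate $|\hat m-m|$ on the whole image of the random domain. No net of points is needed, and no information on the location of the sample eigenvalues.

\subsection{Proof of Theorem~\ref{Thm_Main}}\label{Sub_ProofMain}
Throughout, $z$ is an arbitrary point of $\hD$, and
\[
w:=\hat\Phi_n(z)\ ,\qquad u:=\hat m(w)\ ,\qquad v:=m(w)\ .
\]
All three numbers lie in $\CC^+$, and $\Psi(v)=w$ by Lemma~\ref{Lemma_MP}.
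\begin{itemize}
\item[i)] \textit{Bounding $|u-v|$ uniformly}:\\
Let $C_\tau$ be the constant of Lemma~\ref{Lemma_MeanValue} for $K=10$, and define
\[
Z:=C_\tau\int_{\cB_{\kappa+\tau}(0)\setminus\R}|\hat m(\zeta)-m(\zeta)|\,|\Im\zeta|^{10}\,d^2\zeta\ .
\]
Minkowski's integral inequality and Lemma~\ref{Lemma_Global} give $\|Z\|_p\leq\frac Cn$. By (\ref{Eq_Domain}), the disc $\cB_\tau(w)$ lies in $\cB_{\kappa+\tau}(0)$ and does not meet $\{0\}\cup\supp(\hat\nu_n)\cup\supp(\nu_n)$. The function $\hat m-m$ is therefore holomorphic on this disc, and Lemma~\ref{Lemma_MeanValue} shows
\begin{equation}\label{Eq_Domination}
|u-v|\leq Z\ .
\end{equation}

\item[ii)] \textit{An exact formula for the error}:\\
By Definition~\ref{Def_Estimator},
\[
w=z-c_nz\big(z\hat s_n(z)+1\big)=z-z\int\frac{\lambda}{\lambda-w}\,d\hat{\ul\nu}_n(\lambda)=-zwu\ ,
\]
and so
\begin{equation}\label{Eq_Inverse}
u=-\frac1z\ .
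\end{equation}
Inserting this into (\ref{Eq_Psi}) gives $\Psi(u)=z-c_nz(z\cs_{H_n}(z)+1)$. Subtracting $\Psi(v)=w$ yields
\begin{equation}\label{Eq_Error}
\hat s_n(z)-\cs_{H_n}(z)=\frac{u^2}{c_n}\big(\Psi(u)-\Psi(v)\big)\ .
\end{equation}

\item[iii)] \textit{Bounding the difference $\Psi(u)-\Psi(v)$}:\\
Set $a_j:=\frac{\lambda_jv}{1+\lambda_jv}$ and $h:=\frac{u-v}{v}$. Then $u=v(1+h)$ and $1+\lambda_ju=(1+\lambda_jv)(1+a_jh)$, so
\begin{equation}\label{Eq_Difference}
\Psi(u)-\Psi(v)=\frac{u-v}{v^2}\bigg(\frac1{1+h}-\frac1n\sum_{j=1}^d\frac{a_j^2}{1+a_jh}\bigg)\ .
\end{equation}
From $0<\Im\Psi(v)=\frac{\Im v}{|v|^2}\big(1-\frac1n\sum_j|a_j|^2\big)$ one obtains
\begin{equation}\label{Eq_SumSquares}
\frac1n\sum_{j=1}^d|a_j|^2<1\ ,
\end{equation}
and in particular $|a_j|<\sqrt n$ for every $j$.

Suppose that $Z\leq\frac1{3\kappa\sqrt n}$. As $|u|>\frac1\kappa$ by (\ref{Eq_Inverse}), the bound (\ref{Eq_Domination}) implies $|u-v|\leq\frac{|u|}{3\sqrt n}$. Hence $|v|\geq\frac23|u|$ and $|h|\leq\frac1{2\sqrt n}$. It follows that $|1+h|\geq\frac12$ and $|1+a_jh|\geq\frac12$, so by (\ref{Eq_SumSquares}) the bracket in (\ref{Eq_Difference}) has modulus at most $4$. Now (\ref{Eq_Error}) gives
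\begin{equation}\label{Eq_Final}
|\hat s_n(z)-\cs_{H_n}(z)|\leq\frac{4|u|^2}{c_n|v|^2}\,|u-v|\leq\frac{9Z}{c_-}\ .
\end{equation}

\item[iv)] \textit{Markov's inequality}:\\
Let $\theta:=\min\{\frac{c_-}{9},\frac1{3\kappa}\}$ and $0<t\leq\sqrt n$. On the event $\{Z\leq\frac{\theta t}{n}\}$, which does not depend on $z$, the bound (\ref{Eq_Final}) applies and its right-hand side is at most $\frac tn$. Moreover
\[
\bP\Big(Z>\frac{\theta t}{n}\Big)\leq\Big(\frac{n\|Z\|_p}{\theta t}\Big)^p\leq\frac{C}{t^p}\ ,
\]
which proves (a). For (b), set $\varepsilon':=\min\{\varepsilon,\frac12\}$ and apply (a) with $t=n^{\varepsilon'}$ and an integer $p\geq\max\{2,D/\varepsilon'\}$. \qed
\end{itemize}

\appendix
\section{Uniqueness and measurability}\label{App_Measurability}
This section checks that the objects in Section~\ref{Sec_Main} are well defined.
\begin{itemize}
\item[i)] \textit{Uniqueness of $\hat s_n(z)$}:\\
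The argument is the one from \cite{Deitmar}. By the imaginary part of the equation in (\ref{Eq_Estimator}), the last condition there says $c_n|z|\int\frac{\lambda}{|\lambda-w|^2}\,d\hat\nu_n(\lambda)<1$. Two different solutions would give points $w_1\neq w_2$ with $w_i=z-c_nz\int\frac{\lambda}{\lambda-w_i}\,d\hat\nu_n(\lambda)$. Subtraction leads to
\[
1=-c_nz\int\frac{\lambda}{(\lambda-w_1)(\lambda-w_2)}\,d\hat\nu_n(\lambda)\ ,
\]
but the right-hand side has modulus less than one by Cauchy--Schwarz.

\item[ii)] \textit{Measurability}:\\
The triples $(\bm X_n,z,s)\in\CC^{d\times n}\times\CC^+\times\CC^+$ for which $w=(1-c_nzs-c_n)z$ lies in $\CC^+$ form an open set. On it, each of the conditions (\ref{Eq_Estimator}), (\ref{Eq_Domain}) and $|s-\cs_{H_n}(z)|>\delta$, for fixed $\delta>0$, is an equality or a strict inequality between continuous functions. The triples satisfying all of them form a locally closed set, which is a countable union of compact sets. The same is then true of its projection onto the first coordinate. For $\delta=\frac tn$ or $\delta=n^{\varepsilon-1}$, this projection is the set of matrices for which the bound in Theorem~\ref{Thm_Main} fails, so the events there are measurable. For fixed $\bm X_n$, the graph of $\hat s_n$ is likewise a countable union of compact sets, and so $\hat s_n$ is a Borel function.
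\end{itemize}

\section{Proof of Corollary~\ref{Cor_PLSS}}
The bounds $|z|>\tau$ and $|\hat\Phi_n(z)|<\kappa$ show that $\hat s_n$ is bounded on $\hD$. On the event in (\ref{Eq_Main}), so is $\cs_{H_n}$. Thus $a_\gamma$ and $b_\gamma$ are not poles of $\cs_{H_n}$. Since $\gamma((0,1))\subset\CC^+$, the curve $\Gamma$ has winding number one around the points of $(a_\gamma,b_\gamma)$ and zero around those of $\R\setminus[a_\gamma,b_\gamma]$. The residue theorem gives
\[
\hat L_{n,\gamma}(g)-\int_{[a_\gamma,b_\gamma]}g\,dH_n=\frac{-1}{2\pi\bm i}\oint_\Gamma g(z)\big(\hat s_n(z)-\cs_{H_n}(z)\big)\,dz\ .
\]
The integrand has modulus at most $\frac tn\max_\Gamma|g|$, and $\Gamma$ has length $2\ell(\gamma)$. \qed

\section{List of symbols}
\begin{tabular}{@{}ll}
$\cB_r(w)$ & open disc in $\CC$ (Subsection~\ref{Sub_Model})\\
$\hD$ & random spectral domain (Theorem~\ref{Thm_Main})\\
$H_n$, $\hat\nu_n$, $\hat{\ul\nu}_n$ & population and sample spectral distributions (Subsection~\ref{Sub_Model})\\
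$\nu_n$, $\ul\nu_n$ & deterministic equivalents (Lemma~\ref{Lemma_MP})\\
$\hat m$, $m$ & Stieltjes transforms of $\hat{\ul\nu}_n$ and $\ul\nu_n$\\
$\hat s_n$, $\hat\Phi_n$ & the estimator and its spectral parameter (Definition~\ref{Def_Estimator})\\
$\Psi$ & the map in the Marchenko--Pastur equation (see (\ref{Eq_Psi}))\\
$Z$ & weighted area integral of $|\hat m-m|$ (Subsection~\ref{Sub_ProofMain})
\end{tabular}

\end{document}
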